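\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Eh}{\hat{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hv}{\vec{h}}
\newcommand{\Hns}{[\HH^n]_\sigma}

\begin{document}

\title{Learning Model Bias: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper a short proof is given of Baxter's theorem on how many tasks,
and how many examples of each, suffice for learning a bias. The proof is a
single estimate of an exponential moment, applied once to the tasks and once to
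the examples, and it quotes only the inequalities of Jensen and Markov. It
gives explicit constants, covers every learner, and needs no side condition on
the sample sizes. One definition in the original statement has to be repaired,
by moving an absolute value inside an average over tasks. A counterexample
shows that the theorem is false without this repair, and it is checked that the
$O(a+b/n)$ bound for learning $n$ tasks is unaffected by it.
\end{abstract}

\section{Introduction}
A learner that meets many related tasks can use them to choose its own
hypothesis space. The main theorem of Baxter's paper \cite{bias} says how much
data makes this choice reliable: once the number of tasks $n$ and the total
number of examples $nm$ are large compared with the logarithms of two covering
numbers, the performance of the chosen space on the training sets predicts its
performance on new tasks. Here I prove that theorem from first principles in
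about a page.

The idea is to work with the {\em exponential moment} of the largest deviation
from beginning to end. The usual arguments work with its tail probability or
with its mean, and each choice costs extra steps.

With tail probabilities, a separate lemma is needed to introduce a second
sample. One selects a badly behaved hypothesis and uses Chebyshev's inequality
to show that it probably behaves well on fresh data. A permutation argument, a
cover and Hoeffding's inequality then follow. This is the route of Baxter's
published proof \cite{model}, which also passes through a relative error
metric, and of Pentina and Ben-David \cite{pentina}. Both end with a side
condition $m=\Omega(1/\ep^2)$ that is absent from the statement in \cite{bias}.

With means, the second sample comes from Jensen's inequality. But one
exponential moment argument is then needed to bound the mean (Massart's lemma
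\cite{massart}), and another, along a martingale, to turn the mean into a tail
bound (McDiarmid's inequality). Symmetrisation combined with McDiarmid's
inequality underlies the later multi-task bounds of \cite{ando,maurer}, and the
recent single-task covering bound in \cite[lemma 3]{aiyer}.

If Jensen's inequality is instead applied to the exponential, the computation
that would have bounded the mean already bounds the tail. No concentration
theorem is needed, no hypothesis has to be selected, and no side condition
appears.

The ingredients are classical, and the simplification lies in how few of them
are used. Swapping points between two samples is due to Vapnik and Chervonenkis
\cite{vc}, and its use with $L_1$ covers follows \cite{pollard,haussler}.
Symmetrisation under a convex function is in \cite[lemma 2.3.1]{vdvw}, and
bounding a maximum of exponentials by their sum is the device behind Massart's
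lemma. I do not claim the inequality in lemma \ref{dev} below as new. The
division of the error between tasks and examples is Baxter's. The repair to his
definition makes the cover treat each task separately, as the covers of
\cite{ando,pentina} already do. I have not seen elsewhere the counterexample of
section \ref{countersec}, which shows that a repair is unavoidable.

\section{Bounds for Learning Bias}
\label{modelsec}
Let $Z=X\times Y$ be the space of input-output pairs. For a hypothesis
$h\colon X\to Y$ and $z=(x,y)$, write $h(z)=(h(x)-y)^2$. As in \cite{bias} this
loss is assumed to lie in $[0,1]$, and the proof uses no other property of it.
A {\em task} is a distribution $P$ on $Z$. The true error $E(h,P)$ is the
expected loss of $h$ under $P$, and the empirical error $\Eh(h,D)$ is its
average loss on a training set $D$.

An {\em environment} is a distribution $Q$ on a set of tasks $\cP$. Tasks
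$P_1,\dots,P_n$ are drawn independently from $Q$. Given these, $nm$ examples
$z_{ij}\sim P_i$ are drawn independently to form the training sets
$D_i=(z_{i1},\dots,z_{im})$. The learner chooses from a family $\HH$ of
non-empty hypothesis spaces. For $\cH\in\HH$ put
$\cH^*(P)=\inf_{h\in\cH}E(h,P)$, and let $\HH^*=\{\cH^*\colon\cH\in\HH\}$. The
empirical and true errors of $\cH$ are
\[
\Eh^*(\cH)=\frac1n\sum_{i=1}^n\inf_{h\in\cH}\Eh(h,D_i),
\qquad
E^*(\cH,Q)=\int_{\cP}\cH^*(P)\,dQ(P).
\]
For a sequence $\hv=(h_1,\dots,h_n)$, the errors on the $n$ training tasks are
\[
\Eh^n(\hv)=\frac1n\sum_{i=1}^n\Eh(h_i,D_i),
\qquad
E^n(\hv)=\frac1n\sum_{i=1}^nE(h_i,P_i).
\]
All suprema and infima are taken to be measurable.\footnote{This is automatic
when $\HH$ and its members are countable. The assumption is implicit in
\cite{bias}, and is the purpose of the ``permissibility'' conditions in
\cite{rep,model}.} Two capacities enter the bounds.

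\begin{defn}
Let $F$ be a set of functions from a space $W$ to $[0,1]$, and $\mu$ a
probability measure on $W$. An {\em $r$-cover} of $F$ for $\mu$ is a set $G$ of
functions from $W$ to $[0,1]$ such that each $f\in F$ has some $g\in G$ with
$\int|f-g|\,d\mu\le r$. Write $\N(r,F,\mu)$ for the least size of an $r$-cover.
The {\em capacity} $\C(r,F)$ is the supremum of $\N(r,F,\mu)$ over discrete
$\mu$.\footnote{Requiring $G\subseteq F$ can only increase the capacities, so
theorem \ref{main} also holds under that convention.}
\end{defn}

\begin{defn}
\label{cn}
Let $\Hns$ be the set of sequences $\hv$ whose $n$ entries all belong to one
$\cH\in\HH$. Regard $\hv$ as the function $(i,z)\mapsto h_i(z)$ on
$\{1,\dots,n\}\times Z$. Let $\C_n(r)$ be the supremum of $\N(r,\Hns,\mu)$ over
the discrete $\mu$ that give mass $1/n$ to each index $i$.
\end{defn}

Definition \ref{cn} contains the repair. It measures distance by the expression
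on the left below, where $\mu_i$ is $\mu$ conditioned on $i$. Read literally,
\cite{bias} uses the one on the right, where $\nu$ is a discrete measure on
$Z^n$:
\begin{equation}
\label{metrics}
\frac1n\sum_{i=1}^n\int|h_i-h_i'|\,d\mu_i,
\qquad\qquad
\int\Bigl|\frac1n\sum_{i=1}^n\bigl(h_i(z_i)-h_i'(z_i)\bigr)\Bigr|\,d\nu .
\end{equation}
On the right, differences on separate tasks can cancel. Section
\ref{countersec} shows that this makes the literal statement false.

\begin{thm}
\label{main}
Let $\ep>0$ and $0<\delta<1$. If
\[
n\ge\frac{32}{\ep^2}\ln\frac{4\,\C(\ep/8,\HH^*)}{\delta}
\qquad\text{and}\qquad
m\ge\frac{32}{n\ep^2}\ln\frac{4\,\C_n(\ep/8)}{\delta},
\]
then
\[
\Pr\Bigl\{\sup_{\cH\in\HH}\bigl|\Eh^*(\cH)-E^*(\cH,Q)\bigr|>\ep\Bigr\}
\le\delta .
\]
\end{thm}

Taking $\cH$ to be a minimiser of $\Eh^*$ gives theorem 1 of \cite{bias}, with
the repaired capacity and with the constants suppressed there made explicit.
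(One of these is the factor in the radius $\ep/8$. Some such factor is
necessary; see section \ref{countersec}.) For comparison, the version in
\cite{model} has $256$ in place of $32$, radius $\ep/32$, and the further
requirement $m\ge64/\ep^2$.

\section{Proving the Bounds}
\label{proofsec}
The points in the following lemma need not have the same distribution. This
lets all $nm$ examples be treated as one sample.

\begin{lem}
\label{dev}
Let $w=(w_1,\dots,w_N)$ be independent random points of $W$, and let $w'$ be an
independent copy of $w$. Let $F$ be a set of functions from $W$ to $[0,1]$ that
always has an $r$-cover of size at most $C$ for the empirical measure of the
$2N$ points $w,w'$. Put
\[
\Delta=\sup_{f\in F}\Bigl|\frac1N\sum_{k=1}^N
\bigl(f(w_k)-\Ex f(w_k)\bigr)\Bigr| .
\]
Then $\Pr\{\Delta>2r+t\}\le2Ce^{-Nt^2/2}$ for every $t>0$.
\end{lem}

\begin{proof}
Put $a_k(f)=f(w_k)-f(w_k')\in[-1,1]$, and let $s_1,\dots,s_N$ be fair signs,
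independent of each other and of $w,w'$. Then
\begin{equation}
\label{sym}
\Ex\,e^{tN\Delta}
\le\Ex\sup_{f\in F}e^{t|\sum_ka_k(f)|}
=\Ex\sup_{f\in F}e^{t|\sum_ks_ka_k(f)|}.
\end{equation}
The inequality is Jensen's, since $f(w_k)-\Ex f(w_k)$ is the average of
$a_k(f)$ over $w'$. The equality holds because exchanging $w_k$ with $w_k'$
preserves the distribution of $(w,w')$ and negates $a_k(f)$ for every $f$.

Now fix $w,w'$ and a cover $G$ of size at most $C$. Each $f$ has some $g\in G$
with $\sum_k|a_k(f)-a_k(g)|\le2Nr$. Bound the maximum over $G$ by the sum, use
$e^{|x|}\le e^x+e^{-x}$, and average over the signs:
\begin{equation}
\label{cov}
\Ex_s\sup_{f\in F}e^{t|\sum_ks_ka_k(f)|}
\le e^{2Nrt}\sum_{g\in G}2\prod_{k=1}^N\cosh\bigl(ta_k(g)\bigr)
\le2Ce^{2Nrt+Nt^2/2}.
\end{equation}
The last step is $\cosh x\le e^{x^2/2}$, which holds term by term in the power
series. By Markov's inequality, \eqref{sym} and \eqref{cov},
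\[
\Pr\{\Delta>2r+t\}\le e^{-tN(2r+t)}\,\Ex\,e^{tN\Delta}\le2Ce^{-Nt^2/2}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
With $r=\ep/8$ and $t=\ep/4$ the lemma reads
$\Pr\{\Delta>\ep/2\}\le2Ce^{-N\ep^2/32}$.

Apply it first to the $n$ points $P_i$, with $F=\HH^*$ and
$C=\C(\ep/8,\HH^*)$. By the condition on $n$, with probability at least
$1-\delta/2$,
\begin{equation}
\label{tasks}
\Bigl|\frac1n\sum_{i=1}^n\cH^*(P_i)-E^*(\cH,Q)\Bigr|\le\frac\ep2
\qquad\text{for all }\cH\in\HH .
\end{equation}
Next condition on the tasks and apply it to the $nm$ points $(i,z_{ij})$, with
$F=\Hns$. The empirical measure of the doubled sample gives mass $1/n$ to each
$i$, so we may take $C=\C_n(\ep/8)$. By the condition on $m$, with probability
at least $1-\delta/2$ (conditionally, and hence unconditionally),
\begin{equation}
\label{examples}
\bigl|\Eh^n(\hv)-E^n(\hv)\bigr|\le\frac\ep2
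\qquad\text{for all }\hv\in\Hns .
\end{equation}
As $h_1,\dots,h_n$ range separately over $\cH$, the infimum of $\Eh^n(\hv)$ is
$\Eh^*(\cH)$ and the infimum of $E^n(\hv)$ is $\frac1n\sum_i\cH^*(P_i)$. By
\eqref{examples} these infima differ by at most $\ep/2$. Together with
\eqref{tasks} this proves the theorem.
\end{proof}

Note that \eqref{examples} uses only the condition on $m$. It is the other
guarantee stated in \cite{bias}, that of good generalisation on average over
the $n$ training tasks.

The proof is now complete. The next two sections show that the repair preserves
the applications of the theorem, and that it is needed.

\section{Learning Shared Representations}
The consequences drawn in \cite{bias} rest on two estimates of capacity, and
both hold for $\C_n$. The first, which places the gain from learning $n$ tasks
together between $1$ and $n$, is
\[
\C(r,\HH_\sigma)\le\C_n(r)\le\C(r,\HH_\sigma)^n,
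\]
where $\HH_\sigma$ is the union of the spaces in $\HH$. For the upper bound,
take a product of covers, one for each $\mu_i$. For the lower bound, take all
the $\mu_i$ equal, cover the sequences $(h,\dots,h)$, and average the $n$
entries of each member of the cover.

The second concerns families $\HH=\{\cG\circ f\colon f\in\cF\}$, in which
$f\colon X\to V$ is a shared representation and $\cG$ is a set of output maps.
Let $\C(r,\cG)$ be the capacity of the losses of the output maps on
$V\times Y$. Following \cite{rep}, let $\C_{\cG}(r,\cF)$ be the supremum, over
distributions $\mu$ on $Z$, of the $r$-covering number of $\cF$ in the distance
$\int\sup_{g\in\cG}|(g\circ f)(z)-(g\circ f')(z)|\,d\mu(z)$. Then
\[
\C(r,\HH^*)\le\C_{\cG}(r,\cF),
\qquad
\C_n(2r)\le\C_{\cG}(r,\cF)\,\C(r,\cG)^n .
\]
For the first inequality, given a discrete measure on tasks, cover $\cF$ for
the corresponding mixture of those tasks, and use
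$|\inf A-\inf B|\le\sup|A-B|$. For the second, cover $\cF$ for
$\frac1n\sum_i\mu_i$. For each $f$ in that cover and each $i$, cover the output
losses for the image of $\mu_i$ under $(x,y)\mapsto(f(x),y)$. By the triangle
inequality the resulting sequences form a $2r$-cover.

For Lipschitz bounded networks with $W_R$ weights in the representation and
$W_O$ in each output map, \cite[section 3.1]{rep} records
$\C(r,\cG)\le(\kappa/r)^{2W_O}$ and $\C_{\cG}(r,\cF)\le(\kappa'/r)^{2W_R}$ for
constants $\kappa,\kappa'$. Theorem \ref{main} therefore applies with
\[
n=O\Bigl(\frac1{\ep^2}\Bigl[W_R\ln\frac1\ep+\ln\frac1\delta\Bigr]\Bigr),
\quad
m=O\Bigl(\frac1{\ep^2}\Bigl[\Bigl(W_O+\frac{W_R}n\Bigr)\ln\frac1\ep
+\frac1n\ln\frac1\delta\Bigr]\Bigr).
\]
The second of these is Baxter's $O(a+b/n)$ bound.

\section{Counterexample: Learning Boolean Functions from Noise}
\label{countersec}
Let $\Cbar_n(r)$ be the capacity as literally defined in \cite{bias}. It is the
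capacity of the functions $(z_1,\dots,z_n)\mapsto\frac1n\sum_ih_i(z_i)$ with
$\hv\in\Hns$, and corresponds to the right-hand distance in \eqref{metrics}.

Fix $m$ and put $k=4m^2$. Let $X=\{1,\dots,k\}$ and $Y=\{0,1\}$. Let $\HH$ have
a single member $\cH$, the set of all functions from $X$ to $Y$. Let the
environment have a single task, the uniform distribution on $Z$.

\begin{prop}
\label{counter}
In this example, for every $n$ and every $r>0$,
\[
\C(r,\HH^*)=1,\qquad\Cbar_n(r)\le\bigl(1+4\sqrt k/r\bigr)^{4k/r^2},
\]
and yet $\Pr\{|\Eh^*(\cH)-E^*(\cH,Q)|>1/4\}\ge1/2$.
\end{prop}

\begin{proof}
Every hypothesis has true error $1/2$, so $E^*(\cH,Q)=1/2$. A training set can
be fitted exactly unless it repeats an input, which has probability at most
$m^2/(2k)=1/8$. Hence $\Ex\,\Eh^*(\cH)\le1/8$, and by Markov's inequality
$\Eh^*(\cH)<1/4$ with probability at least $1/2$. Also $\HH^*$ has only one
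element.

To bound $\Cbar_n(r)$, write $\frac1n\sum_ih_i(z_i)=\langle v,u\rangle$, where
$v,u\in\mathbb{R}^{\{1,\dots,n\}\times Z}$ are given by
\[
v(i,z)=h_i(z)/\sqrt n,\qquad u(i,z)=\mathbf{1}\{z=z_i\}/\sqrt n .
\]
Here $\|u\|=1$, $\|v\|^2=k$, and $\|v-v'\|^2\le2k$ for any two sequences of
hypotheses. Given a distribution $\nu$ on $Z^n$, the matrix
$S=\int uu^T\,d\nu$ is positive semidefinite with trace $1$. Let $\Pi$ be the
orthogonal projection onto the span of its eigenvectors with eigenvalue above
$r^2/(4k)$. The rank of $\Pi$ is at most $4k/r^2$, and
\[
\Bigl(\int|\langle v-v',u\rangle|\,d\nu\Bigr)^2
\le(v-v')^TS(v-v')\le\|\Pi(v-v')\|^2+\frac{r^2}2 .
\]
So a maximal set of sequences whose projections $\Pi v$ are more than $r/2$
apart is an $r$-cover. In the range of $\Pi$, the balls of radius $r/4$ about
these projections are disjoint and lie in a ball of radius $\sqrt k+r/4$.
Comparing volumes gives the bound.
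\end{proof}

The bound on $\Cbar_n(r)$ does not depend on $n$. Take $\ep=\delta=1/4$ and let
$n$ grow. With $\Cbar_n$ in place of $\C_n$, both conditions of theorem
\ref{main} are eventually met, whatever constants and radius are used, but the
conclusion fails. Since $m$ was arbitrary, adding the requirement
$m\ge64/\ep^2$ does not help. The covers above consist of members of the class
and exist for every $\nu$, so the example also applies to the product measures
of \cite[definition 3]{model}.

What remains true for the literal capacity is theorem \ref{main} without the
factor $1/n$, that is, with the second condition replaced by
\[
m\ge\frac{32}{\ep^2}\ln\frac{4\,\Cbar_n(\ep/8)}{\delta}.
\]
The proof is the same, except that \eqref{examples} is obtained by applying
lemma \ref{dev} to the $m$ points $(z_{1j},\dots,z_{nj})$ of $Z^n$ and the
averaged losses. By proposition \ref{counter}, no factor tending to zero with
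$n$ can be inserted in this condition.

Finally, the radius $\ep$ printed inside the $O(\cdot)$ in \cite{bias} has to
be read as a constant fraction of $\ep$, whichever capacity is used. Take
$X=\{1,\dots,k\}$ with $k$ arbitrary and $Y=\{0,\frac12,1\}$. Let $\HH$ consist
of all singletons $\{h\}$, and let the only task have $x$ uniform and $y=0$.
Every loss function is uniformly within $3/4$ of that of $h\equiv\frac12$, so
all the capacities at radius $3/4$ equal $1$, whatever $k$ is. But the
hypothesis that is $0$ on the observed inputs and $1$ elsewhere has empirical
error $0$, and its true error exceeds $3/4$ once $k>4nm$.

\section{Conclusion}
I have derived both of Baxter's sample bounds for bias learning from one
exponential moment estimate, without any concentration theorem or side
condition. The factor $1/n$ in the number of examples per task comes from
treating all $nm$ examples as a single independent sample. It is valid when
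distances between hypotheses are measured task by task, and it fails under the
literal definition in \cite{bias}, where they may cancel across tasks. For
bounds on representation learning that avoid the logarithmic factor arising
from covering numbers, see \cite{maurer}.

\end{document}
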